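\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\title{One-Pass Minimum Enclosing Ball Based on a Second-Order Hinge Bound: The Optimal Ratio Is $2/\sqrt e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum enclosing ball (MEB) is a basic summary of a data set and underlies several large-margin learning methods. When high-dimensional points arrive in a stream and cannot be stored, the ball can only be approximated. The best achievable ratio was known to lie between $(1+\sqrt2)/2\approx1.2071$ and $1.22$. To close this gap, we express the cost of forgetting the points as an aggregated pairwise hinge loss and bound the whole aggregate by a function of a mean and a variance. The sharp constant in this bound is $2/\sqrt e\approx1.2131$. We give a deterministic one-pass algorithm with ratio $2/\sqrt e+\eps$ that keeps $\mathcal O(\eps^{-2})$ means and variances. We also prove that every fixed ratio below $2/\sqrt e$ requires memory exponential in the dimension, even for randomized algorithms that only estimate the radius. We further determine the optimal ratio when the data arrive in $k$ batches, and show that $2/\sqrt e$ is also the threshold for Euclidean $K$-center clustering for every fixed $K$.
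\end{abstract}

\noindent\textbf{Keywords:} minimum enclosing ball, streaming algorithm, pairwise hinge loss, moment bound, memory lower bound

\section{Introduction}

The smallest ball containing a data set is a standard tool in machine learning. It defines one-class classifiers \citep{TD04}, and several support vector machines can be trained by computing it in a feature space \citep{TKC05}. This connection has been used to train such machines in a single pass \citep{RDV09}. In these applications the dimension $d$ is large, so memory should grow at most polynomially with $d$ and should not grow with the number of points.

A single pass creates two difficulties. First, a point that looks redundant on arrival may become extreme after the center moves. Second, the center may move many times and in different directions, so these errors accumulate.

Existing algorithms control the accumulated error up to a constant. \citet{ZC06} keep a single ball and obtain ratio $3/2$. \citet{AS15} keep a sequence of growing balls and obtain $(1+\sqrt3)/2+\eps$. They also show that polynomial memory cannot give any fixed ratio below $(1+\sqrt2)/2\approx1.2071$. \citet{CP14} sharpen the analysis of the same algorithm to $1.22$. We know of no later improvement of either constant.

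A similar memory problem arises in online AUC maximization, where the hinge loss compares each new example with all earlier examples of the other class. \citet{LCZ25} avoid storing those examples by bounding the \emph{aggregated} pairwise hinge loss by its worst case given two moments, and then keeping only the moments. The MEB objective contains no hinge loss. However, the spread of the successive centers of a growing ball is controlled by an aggregated pairwise hinge loss of the squared radii. Can a sharp two-moment bound on this loss determine the optimal one-pass ratio?

We show that it can. Our contributions are the following.
\begin{enumerate}
\item We prove a sharp second-order bound for the pairwise hinge loss of squared scores. Its constant is $2/\sqrt e$.

\item We give a deterministic one-pass algorithm with ratio $2/\sqrt e+\eps$ that stores $\mathcal O(d/\eps^2)$ numbers (Theorem~\ref{thm:alg}). Conversely, ratio $2/\sqrt e-\eps$ on $n$ points requires $\Omega(\eps^{3/2}\min\{n,e^{\eps^2d/64}\})$ bits (Corollary~\ref{cor:lower}). Both known bounds are improved, and they now meet.

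\item For data arriving in $k$ batches, we show that the optimal ratio is
\[
(1-1/k)^{(k-1)/2}+(1-1/k)^{k/2}
\]
(Theorems~\ref{thm:batch} and~\ref{thm:lower}). The earlier lower bound is the case $k=2$.

\item We extend the threshold $2/\sqrt e$ to Euclidean $K$-center clustering for every fixed $K$ (Theorem~\ref{thm:kcenter}).
\end{enumerate}

Section~\ref{sec:problem} states the problems. Section~\ref{sec:hinge} develops the hinge bound and its geometric consequence. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:kcenter} the extension to clustering. Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

\section{One-Pass Enclosing Ball Problems}\label{sec:problem}

For a nonempty compact set $P\subset\R^d$, the MEB radius is
\[
R(P)=\min_{o\in\R^d}\max_{x\in P}\|x-o\|.
\]
A one-pass algorithm reads $P=\{x_1,\dots,x_n\}$ in an arbitrary order. Its memory is the size of the state carried from one arrival to the next. It has ratio $\alpha$ if it outputs a ball that contains $P$ and has radius at most $\alpha R(P)$. An \emph{$\alpha$-estimate} is a number in $[R(P),\alpha R(P)]$. A ball of ratio $\alpha$ supplies such an estimate, so a lower bound for estimates also applies to balls.

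In the \emph{$k$-batch} model the stream is cut into $k$ nonempty batches. The algorithm may use unlimited memory while it holds a batch, and is charged only for the state passed to the next batch. This is one-way communication among $k$ parties. Every one-pass algorithm is a $k$-batch algorithm for every $k$.

\textbf{Related Works}. The algorithm of \citet{AS15} uses $\mathcal O(d\eps^{-3}\log(1/\eps))$ space. \citet{HMV25} reduce this to $\mathcal O(\eps^{-2}\log(1/\eps))$ stored points. From this line of work, including \citet{CP14}, we take the idea of covering the stream by a sequence of balls, and the relation between the movement of the center and the growth of the squared radius. Our update is a Frank--Wolfe step for the dual MEB problem \citep{Yil08,Cla10}. The variance argument used to intersect balls is the one behind the theorem of \citet{Kir34}. The lower bound of \citet{AS15} hides one point among many nearly orthogonal ones. We hide several correlated points in turn, in the spirit of the chained index problem of \citet{CDK19}. The hinge inequality used by \citet{LCZ25} goes back to \citet{Sca58}. It compares a random score with a fixed one. In our setting both scores vary, so a different inequality is needed.

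\textbf{Notations}. We write $a_+=\max(a,0)$, and $B(c,r)$ is the closed Euclidean ball. Throughout,
\[
\rho=\frac2{\sqrt e},\qquad
\rho_k=\Big(1-\frac1k\Big)^{(k-1)/2}+\Big(1-\frac1k\Big)^{k/2}\quad(k\ge2).
\]
For a random variable $S\in[0,1]$ with an independent copy $S'$, the aggregated pairwise hinge loss is
\[
H(S)=\E\,(S^2-S'^2)_+ .
\]

\section{Second-Order Bound for the Pairwise Hinge Loss}\label{sec:hinge}

\subsection{Second-Order Statistics for Enclosing Balls}

A \emph{moment pair} of $P$ is a pair $(c,V)$ with $c=\E X$ and $V=\E\|X-c\|^2$ for some random point $X$ of $P$. For every $o\in\R^d$,
\begin{equation}\label{eq:cert}
\|c-o\|^2+V\le\max_{x\in P}\|x-o\|^2 ,
\end{equation}
because the left side equals $\E\|X-o\|^2$. In particular $V\le R(P)^2$. A single point $x$ gives the pair $(x,0)$.

Moment pairs can be combined without access to the points. Mixing $(c,V)$ with $(a,U)$, with weight $t\in[0,1]$ on the latter, gives
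\begin{equation}\label{eq:mix}
\big((1-t)c+ta,\;V+tG-t^2D^2\big),\qquad D=\|a-c\|,\quad G=D^2+U-V.
\end{equation}

We call $(c_1,V_1),\dots,(c_J,V_J)$ an \emph{$\eps$-chain} if $0\le V_1\le\dots\le V_J$ and
\begin{equation}\label{eq:chain}
\|c_i-c_j\|^2+V_i\le(1+\eps)V_j\qquad\text{for all }i<j.
\end{equation}
Our algorithm maintains such a chain, and the balls $B(c_i,\sqrt{V_i})$ stand in for the discarded points.

\subsection{Second-Order Bound for a Chain of Balls}

Define $b:[0,1]\to\R$ by
\[
b(s)=\begin{cases}\sqrt{\rho^2/2-s^2},& s\le\rho/2,\\ \rho-s,& s\ge\rho/2.\end{cases}
\]
This function is continuous and decreasing. Since $(\rho-s)^2-(\rho^2/2-s^2)=2(s-\rho/2)^2$, we have
\begin{equation}\label{eq:b}
b(s)\le\rho-s,\qquad 0.2<b(s)<0.86 .
\end{equation}

\begin{theorem}[Covering a Chain]\label{thm:cover}
Let $0<\eps\le1$, and let $(c_i,V_i)_{i\le J}$ be an $\eps$-chain with $V=V_J>0$. Put $s_i=\sqrt{V_i/V}$. In $\mathcal O(Jd/\eps^2)$ operations one can find a point $z$ such that
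\[
\|z-c_i\|\le\big(b(s_i)+\tfrac52\eps\big)\sqrt V\qquad\text{for all }i.
\]
If $J=k\ge2$, the same statement holds with $\rho_k-s$ in place of $b(s)$.
\end{theorem}

By \eqref{eq:b}, a ball of radius about $\rho\sqrt V$ around $z$ contains every ball of the chain. Two lemmas drive the proof, one for arbitrary scores and one for scores with $k$ values.

\begin{lemma}[Second-Order Pairwise Hinge Bound]\label{lem:hinge}
If $S\in[0,1]$ has mean $\mu$ and variance $\sigma^2$, then
\[
H(S)\le\E\,b(S)^2\le(\rho-\mu)^2+\sigma^2 .
\]
\end{lemma}

\begin{lemma}[Sharp Bound for $k$ Values]\label{lem:kvalues}
Let $k\ge2$, and let $S$ be supported on points $0\le s_1\le\dots\le s_k=1$, with mean $\mu$ and variance $\sigma^2$. Then
\[
H(S)\le(\rho_k-\mu)^2+\sigma^2 .
\]
Equality holds when $s_i=\theta^{k-i}$ and $\Pr(S\ge s_i)=\theta^{i-1}$, where $\theta=\sqrt{1-1/k}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
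Scale so that $V=1$. For a probability vector $\pi$, put $z=\sum_i\pi_ic_i$ and
\[
W(\pi)=\sum_i\pi_i\|c_i-z\|^2-\sum_i\pi_i\,b(s_i)^2 .
\]
Let $S=s_I$, where the index $I$ has law $\pi$. By \eqref{eq:chain},
\[
\sum_i\pi_i\|c_i-z\|^2=\sum_{i<j}\pi_i\pi_j\|c_i-c_j\|^2
\le\sum_{i<j}\pi_i\pi_j(s_j^2-s_i^2+\eps)\le H(S)+\frac\eps2 .
\]
Lemma~\ref{lem:hinge} therefore gives $W(\pi)\le\eps/2$ for every $\pi$.

Start from the point mass at $J$, where $W\ge-1$. While some $i$ satisfies $\|c_i-z\|^2-b(s_i)^2>\eps$, mix $\pi$ with the point mass at $i$, using weight $t=\eps/8$. The identity \eqref{eq:mix}, applied to $(z,W)$ and $(c_i,-b(s_i)^2)$, shows that $W$ changes by $tG-t^2D^2$. Here
\[
G=\|c_i-z\|^2-b(s_i)^2-W>\eps/2,\qquad D^2=\|c_i-z\|^2\le1+\eps\le2 ,
\]
where the bound on $D$ holds because $z$ lies in the convex hull of the centers. Each step thus increases $W$ by at least $\eps^2/32$, and the process stops within $48/\eps^2$ steps. At that point \eqref{eq:b} gives
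\[
\|c_i-z\|\le\sqrt{b(s_i)^2+\eps}\le b(s_i)+\frac{\eps}{2b(s_i)}\le b(s_i)+\tfrac52\eps .
\]
For the last claim, use Lemma~\ref{lem:kvalues} in place of Lemma~\ref{lem:hinge}. The bounds $0.2<\rho_k-1<1$ follow from Lemma~\ref{lem:const} below.
\end{proof}

\subsection{Properties of the Constants}

\begin{lemma}[Properties of $\rho_k$]\label{lem:const}
Let $m=k-1\ge1$ and $w_m(y)=\big(\frac{m-y^2}{m+y^2}\big)^m$. Then:
\begin{enumerate}
\item $\displaystyle\rho_k=\max_{0\le y\le1/2}\frac{w_m(y)}{1-y}$.
\item $(1+\sqrt2)/2=\rho_2<\rho_3<\rho_4<\cdots$.
\item $\rho\,\big(1-\frac1{90m^2}\big)\le\rho_k\le\rho$.
\end{enumerate}
\end{lemma}

Numerically, $\rho_2\approx1.2071$, $\rho_3\approx1.2110$, $\rho_4\approx1.2120$ and $\rho\approx1.2131$. By the equality cases of Lemma~\ref{lem:kvalues}, no constant in $[1,\rho)$ can replace $\rho$ in the bound $H(S)\le(\rho-\mu)^2+\sigma^2$.

For $k=2$, the substitution $p=1/(1+y^2)$ turns the objective in part 1 into $p+\sqrt{p(1-p)}$. This is the function that \citet{LCZ25} maximize over the fraction $p$ of active hinge terms, at mean $0$ and variance $1$. The earlier MEB lower bound is thus the value $\psi_M(0,1)$ of their surrogate loss.

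\section{One-Pass Enclosing Ball Based on Second-Order Statistics}\label{sec:alg}

\subsection{The Algorithm}

Algorithm~\ref{alg:main} keeps a list $\mathcal L$ of moment pairs, the last of which is the current pair $(c,V)$. A point close to $c$ is discarded. Any other point triggers mixing steps, which continue until the point is covered and \eqref{eq:chain} holds for the new pair.

\begin{algorithm}[ht]
\caption{One-Pass MEB Based on Second-Order Statistics}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Accuracy $0<\eps\le1/20$.
\STATE Set $(c,V)=(x_1,0)$ and $\mathcal L=[(c,V)]$.
\FOR{each further point $x$}
\IF{$\|x-c\|^2>(1+\eps)V$}
\WHILE{some $(a,U)\in\{(x,0)\}\cup\mathcal L$ has $\|a-c\|^2+U>(1+\eps)V$}
\STATE Choose such a pair, preferring $(x,0)$.
\STATE Replace $(c,V)$ by the pair \eqref{eq:mix} with $t=G/(2D^2)$.
\ENDWHILE
\STATE Append a copy of $(c,V)$ to $\mathcal L$.
\STATE While the second entry of $\mathcal L$ has variance below $V/100$, delete the first entry.
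\ENDIF
\ENDFOR
\STATE If $V=0$, set $z=c$. Otherwise obtain $z$ from $\mathcal L$ by Theorem~\ref{thm:cover}.
\RETURN $B\big(z,(\rho+3\eps)\sqrt V\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{Online Update of the Statistics}

The variance never decreases, so $U\le V$ in every mixing step. Hence $\eps V<G\le D^2$ and $t\in(0,1/2]$, and every pair produced is a moment pair of the points seen so far. Since $D^2\le G+V$, a step increases $V$ by
\begin{equation}\label{eq:gain}
\frac{G^2}{4D^2}\ge\frac{G^2}{4(G+V)}\ge\frac{\eps^2}{5}\,V .
\end{equation}
The first step triggered by $x$ has $U=0$ and $D=\|x-c\|$. It produces the variance
\begin{equation}\label{eq:first}
V+\frac{(D^2-V)^2}{4D^2}=\frac{(D^2+V)^2}{4D^2}\ge\frac{D^2}4>0 .
\end{equation}
Because $V\le R(P)^2$, the inner loop terminates.

\subsection{Approximation Analysis}

\begin{theorem}[Ratio and Memory of Algorithm~\ref{alg:main}]\label{thm:alg}
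For every stream $P$, the ball returned by Algorithm~\ref{alg:main} contains $P$ and has radius at most $(2/\sqrt e+3\eps)R(P)$. Between arrivals the algorithm stores at most $25/\eps^2$ pairs. A discarded point costs $\mathcal O(d)$ operations. Any other point, and the final output, cost $\mathcal O(d/\eps^4)$ operations.
\end{theorem}

\begin{theorem}[Ratio for $k$ Batches]\label{thm:batch}
For $k\ge2$ and $0<\eps\le1/20$, there is a deterministic $k$-batch algorithm with ratio $\rho_k+3\eps$ that stores at most $k$ moment pairs.
\end{theorem}

The lower bound below counts bits, so we note that these algorithms need only finite precision.

\begin{remark}[Bit Complexity]\label{rem:bits}
Suppose the coordinates are integers in $[-\Delta,\Delta]$. The only property of moment pairs used in the two proofs is \eqref{eq:cert} for $o\in[-\Delta,\Delta]^d$. Mixing preserves this property, since the left side of \eqref{eq:cert} is affine in $t$ along \eqref{eq:mix}.

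Let $1/\eta=\lceil250d\Delta/\eps^2\rceil$. After each step, round the coordinates of $c$ to multiples of $\eta$. This changes $\|c-o\|^2$ by at most $4d\Delta\eta$. Subtract that amount from $V$ and round $V$ down to a multiple of $\eta$. Then \eqref{eq:cert} still holds, and $V$ loses at most $\eps^2/50$.

By \eqref{eq:first}, $V\ge1/5$ after the first step, so at least half of the gain \eqref{eq:gain} remains. The ratios are unchanged, and the bounds on the number of pairs and steps change by a constant factor. Each pair takes $\mathcal O(d\log(d\Delta/\eps))$ bits.
\end{remark}

\section{Memory Lower Bound}\label{sec:lower}

We now turn the equality case of Lemma~\ref{lem:kvalues} into a hard stream. Fix $k\ge2$ and put $m=k-1$.

\subsection{Extremal Configuration}

Let $s_i=\theta^{k-i}$ as in Lemma~\ref{lem:kvalues}. In $\R^m$, with standard basis $e_1,\dots,e_m$, define
\[
o_1=0,\qquad o_{i+1}=o_i+\sqrt{s_{i+1}^2-s_i^2}\;e_i .
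\]
Then $\|o_i-o_j\|^2=|s_i^2-s_j^2|$, and $o_i$ is supported on the first $i-1$ coordinates.

\begin{lemma}[Extremal Points]\label{lem:points}
There are points $p_i\in B(o_i,s_i)$, $1\le i\le k$, with $R(\{p_1,\dots,p_k\})\ge\rho_k$.
\end{lemma}

Write $p_i=a_i+h_i$, where $a_i$ keeps the first $i-1$ coordinates of $p_i$ and $h_i$ keeps the rest. In particular $h_k=0$. Since $a_i-o_i$ is orthogonal to both $h_i$ and $o_k-o_i$,
\begin{equation}\label{eq:hide}
\|a_i-o_k\|^2+\|h_i\|^2=\|p_i-o_i\|^2+1-s_i^2\le1 .
\end{equation}
So if $h_i$ is turned to a direction orthogonal to everything else, the resulting point lies in $B(o_k,1)$. An algorithm that cannot remember the directions $h_i$ cannot tell radius $1$ from radius $\rho_k$.

\subsection{Hard Streams}

Let $F:\R^m\to\R^d$ be a uniformly random linear isometric embedding, with columns $f_1,\dots,f_m$. For $i\le m$, batch $i$ consists of the $N$ points
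\[
Fa_i+\|h_i\|\,g_{i,l},\qquad l=1,\dots,N.
\]
Given $F$, the $g_{i,l}$ are independent, and $g_{i,l}$ is uniform on the unit sphere of $\{f_1,\dots,f_{i-1}\}^\perp$. Batch $k$ is the single point $Fp_k$.

To \emph{plant} batch $i\le m$ means to replace one of its points, chosen uniformly, by $Fp_i$. An unplanted batch $i$ depends on $F$ only through $f_1,\dots,f_{i-1}$. We compare the stream in which all $m$ batches are planted with the stream in which none is.

\subsection{Memory Analysis}

\begin{theorem}[Lower Bound for $k$ Batches]\label{thm:lower}
Let $k\ge2$, $m=k-1$, $0<\eps<1/5$ and $d\ge2m$. Let $N$ be an integer with $1\le N\le e^{\eps^2d/16}/(12m)$. Suppose a randomized $k$-batch algorithm with $M$ bits of memory outputs a $(\rho_k-\eps)$-estimate with probability at least $2/3$ on every input of $mN+1$ points in $\R^d$. Then
\[
M\ge\frac N{6m^2}.
\]
This holds even if the inputs have integer coordinates of magnitude $\mathcal O(\sqrt d/\eps)$.
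\end{theorem}

\begin{corollary}[Lower Bound for One Pass]\label{cor:lower}
Let $0<\eps<1/5$. Suppose a randomized one-pass algorithm with $M$ bits of memory outputs a $(2/\sqrt e-\eps)$-estimate with probability at least $2/3$ on every stream of at most $n$ points in $\R^d$. Then
\[
M\ge\frac{\eps^{3/2}}{576}\,\min\big\{n,\;e^{\eps^2d/64}\big\}-1 .
\]
\end{corollary}

\begin{proof}
Let $m=\lceil\eps^{-1/2}\rceil\le2\eps^{-1/2}$, let $Q=\min\{n,e^{\eps^2d/64}\}$, and let $N=\lfloor Q/(12m)\rfloor$. If $N=0$, the claimed bound is negative. Otherwise $mN+1\le n$ and $d\ge64/\eps^2\ge2m$. Lemma~\ref{lem:const} gives $\rho-\eps\le\rho_{m+1}-\eps/2$. Theorem~\ref{thm:lower}, applied with $\eps/2$, yields $M\ge N/(6m^2)\ge Q/(72m^3)-1$.
\end{proof}

Together with Theorem~\ref{thm:alg} and Remark~\ref{rem:bits}, this shows that $2/\sqrt e$ is exactly the infimum of the one-pass ratios achievable with memory polynomial in the dimension and the input precision. In the same way, $\rho_k$ is the infimum for $k$ batches.

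\section{One-Pass $K$-Center Clustering}\label{sec:kcenter}

Let $R_K(P)$ be the least radius for which $K$ balls, with arbitrary centers in $\R^d$, cover $P$. One pass gives ratio $2+\eps$ in general metric spaces \citep{MK08,Guh09}. For a fixed number of centers in high-dimensional Euclidean space, the best earlier ratio that we know of is $1.8+\eps$ \citep{KA15}.

Algorithm~\ref{alg:main} changes its state only a bounded number of times at each scale. We can therefore run one copy per cluster and try every assignment of the points that cause a change. This branching follows \citet{BHI02}. We track the scale with the doubling method of \citet{CCFM04} and staggered restarts \citep{MK08,Guh09}.

\begin{theorem}[Threshold for $K$-Center]\label{thm:kcenter}
Let $K\ge2$ and $0<\eps\le1/20$. There is a deterministic one-pass algorithm that covers $P$ by $K$ balls of radius at most $(2/\sqrt e+5\eps)R_K(P)$ and stores
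\[
d\cdot K^{\mathcal O(K\eps^{-2}\log(1/\eps))}
\]
numbers. Conversely, the bound of Corollary~\ref{cor:lower} holds for estimating $R_K$ on streams of at most $n+K-1$ points.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have determined how well the minimum enclosing ball can be approximated in one pass in high dimension. The threshold $2/\sqrt e$ is the sharp constant in a two-moment bound for an aggregated pairwise hinge loss. The bound gives an algorithm that stores only means and variances, and its extremal distributions give streams that defeat every algorithm with small memory.

\textbf{Future work:} We have not determined the optimal dependence of the memory on $\eps$ above the threshold. The memory in Theorem~\ref{thm:kcenter} is linear in $d$ but exponential in $K$ and $1/\eps$, so the best ratio with memory polynomial in $K$ is a separate question. The threshold for soft-margin enclosing balls is also left open.

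\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:hinge}}

\begin{proof}
The second inequality follows from \eqref{eq:b}. For the first, let $q:(0,1)\to[0,1]$ be nonincreasing and such that $q(v)$ has the law of $S$ when $v$ is uniform. Then
\[
H(S)=\iint_{v<v'}\big(q(v)^2-q(v')^2\big)\,dv\,dv'=\int_0^1(1-2v)\,q(v)^2\,dv .
\]
Hence $H(S)-\E\,b(S)^2=\int_0^1\phi_v(q(v))\,dv$, where $\phi_v(s)=(1-2v)s^2-b(s)^2$.

On $[0,\rho/2]$ we have $\phi_v(s)=2(1-v)s^2-\rho^2/2$, which is nondecreasing. So $\phi_v$ attains its maximum on $[\rho/2,1]$, where $\phi_v(s)=2\rho s-2vs^2-\rho^2$. This parabola has its vertex at $s=\rho/(2v)$. Therefore
\[
\max_{0\le s\le1}\phi_v(s)+\rho^2\le
\begin{cases}2\rho-2v,& v\le\rho/2,\\[2pt] \rho^2/(2v),& v\ge\rho/2.\end{cases}
\]
Integrating over $v$ and using $\ln(2/\rho)=1/2$, we obtain
\[
H(S)-\E\,b(S)^2\le-\rho^2+\frac34\rho^2+\frac{\rho^2}2\ln\frac2\rho=0 .\qedhere
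\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:const}}

\begin{proof}
\textbf{Part 1.} We have $\ln w_m(y)=-2m\artanh(y^2/m)$. The logarithmic derivative of $w_m(y)/(1-y)$ is
\[
\frac1{1-y}-\frac{4y}{1-y^4/m^2}=\frac{(1-2y)^2-y^4/m^2}{(1-y)(1-y^4/m^2)} .
\]
On $[0,1/2]$ it has the sign of $1-2y-y^2/m$. The maximum is therefore at the root $y_*=\sqrt{mk}-m\in(0,1/2)$. With $\theta=\sqrt{m/k}$, the equation $y_*^2=m(1-2y_*)$ gives
\begin{equation}\label{eq:ystar}
\frac{m-y_*^2}{m+y_*^2}=\frac{y_*}{1-y_*}=\theta,\qquad\frac1{1-y_*}=1+\theta .
\end{equation}
The maximum equals $\theta^m(1+\theta)=\rho_k$.

\textbf{Part 2.} For $y>0$, the power series of $\artanh$ shows that $m\artanh(y^2/m)$ strictly decreases to $y^2$ as $m$ grows. So $w_m(y)$ strictly increases to $e^{-2y^2}$, and $\rho_k$ is strictly increasing. The value of $\rho_2$ is immediate from the definition.

\textbf{Part 3.} The function $e^{-2y^2}/(1-y)$ has logarithmic derivative $(1-2y)^2/(1-y)\ge0$. Its maximum on $[0,1/2]$ is thus $\rho$, which gives $\rho_k\le\rho$. For $0\le x\le1/4$ we have $\artanh x\le x+\frac{x^3}{3(1-x^2)}\le x+\frac{16}{45}x^3$. Taking $x=1/(4m)$,
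\[
\rho_k\ge2w_m(1/2)\ge2\exp\Big(-\frac12-\frac1{90m^2}\Big)\ge\rho\Big(1-\frac1{90m^2}\Big).\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:kvalues}}

\begin{proof}
Write $\alpha=\rho_k$ and $m=k-1$. Let $\pi_i$ be the weight of $s_i$, and put $v_i=\sum_{j\ge i}\pi_j$, $v_{k+1}=0$ and $s_0=0$. Since $H(S)=\E S^2-\E\min(S,S')^2$,
\[
H(S)-\E(\alpha-S)^2=\Lambda-\alpha^2,\qquad\Lambda=2\alpha\,\E S-\E\min(S,S')^2 .
\]
Summation by parts gives two expressions for $\Lambda$:
\begin{align}
\Lambda&=\sum_{i=1}^k\Big[2\alpha(v_i-v_{i+1})s_i-(v_i^2-v_{i+1}^2)s_i^2\Big]\label{eq:L1}\\
&=\sum_{i=1}^k\Big[2\alpha(s_i-s_{i-1})v_i-(s_i^2-s_{i-1}^2)v_i^2\Big].\label{eq:L2}
\end{align}
The $i$th term of \eqref{eq:L2} is nondecreasing in $v_i$ on $[0,\alpha/2]$, because $s_i+s_{i-1}\le2$. Replacing $v_i$ by $\max(v_i,\alpha/2)$ for all $i\le k$ keeps the sequence nonincreasing with $v_1=1$, and does not decrease $\Lambda$. We may therefore assume $v_k\ge\alpha/2$.

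By Lemma~\ref{lem:const}, $w_m(1/2)\le\alpha/2\le v_k\le1=w_m(0)$. Hence $v_k=w_m(y)$ for some $y\in[0,1/2]$, and the same lemma gives $v_k\le\alpha(1-y)$.

The last term of \eqref{eq:L1} equals $2\alpha v_k-v_k^2$. For $i\le m$, the $i$th term is maximized at $s_i=\alpha/(v_i+v_{i+1})$, where it equals
\[
\alpha^2\,\frac{v_i-v_{i+1}}{v_i+v_{i+1}}=\alpha^2\tanh\Big(\frac12\ln\frac{v_i}{v_{i+1}}\Big).
\]
Since $\tanh$ is concave on $[0,\infty)$, these $m$ terms sum to at most
\[
\alpha^2m\tanh\Big(\frac{\ln(1/v_k)}{2m}\Big)=\alpha^2y^2 .
\]
It follows that $\Lambda-\alpha^2\le\alpha^2y^2-(\alpha-v_k)^2\le0$.

Finally, take $v_i=\theta^{i-1}$ and $s_i=\theta^{k-i}$ for $i\le k$. Since $\alpha=\theta^m(1+\theta)$, we have $s_i=\alpha/(v_i+v_{i+1})$ for $i\le m$, and the ratios $v_i/v_{i+1}$ are equal. By \eqref{eq:ystar}, $v_k=w_m(y_*)=\alpha(1-y_*)\ge\alpha/2$. Every inequality above is then an equality.
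\end{proof}

\subsection*{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
\textbf{Part 1: memory.} All entries of $\mathcal L$ after the first have variance in $[V/100,V]$. By \eqref{eq:gain}, consecutive variances differ by a factor of at least $1+\eps^2/5$. Hence
\[
|\mathcal L|\le2+\frac{\ln100}{\ln(1+\eps^2/5)}\le\frac{25}{\eps^2}.
\]

\textbf{Part 2: ratio.} When a pair was appended, every older pair that is still stored was already in $\mathcal L$. The exit condition of the inner loop thus shows that $\mathcal L$ is an $\eps$-chain. We have $V\le R(P)^2$ by \eqref{eq:cert}. It remains to show that the returned ball contains $P$, which we do by induction on the length of the stream.

If $V=0$, all points equal $x_1$. Otherwise, assign each point $x$ to the pair that is current just after $x$ is processed.

Suppose this pair $(c_i,V_i)$ is still stored. Then $\|x-c_i\|^2\le(1+\eps)V_i$. Theorem~\ref{thm:cover} and \eqref{eq:b} give
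\[
\|x-z\|\le\big(s_i+\tfrac12\eps+b(s_i)+\tfrac52\eps\big)\sqrt V\le(\rho+3\eps)\sqrt V .
\]

Suppose instead that the pair has been deleted. Let $(c_1,V_1)$ be the first entry now stored. The deletion rule gives $V_1<V/100$. Let $P_1$ be the prefix of the stream that ends with the point that created this entry. It is a proper prefix and it contains $x$. By induction, $R(P_1)\le(\rho+3\eps)\sqrt{V_1}\le1.5\sqrt{V_1}$. By \eqref{eq:cert}, $c_1$ lies in the MEB of $P_1$. Hence $\|x-c_1\|\le3\sqrt{V_1}\le0.3\sqrt V$, and
\[
\|x-z\|\le\big(0.3+0.86+\tfrac52\eps\big)\sqrt V<(\rho+3\eps)\sqrt V .
\]

\textbf{Part 3: time.} Let $x$ trigger an update of $(c,V)$, and put $D=\|x-c\|>\sqrt V$. As in Part 2, all earlier points are within $3\sqrt V$ of $c$. So the MEB radius after the arrival of $x$ is at most $3D$. After the first mixing step the variance lies in $[D^2/4,9D^2]$, by \eqref{eq:first} and \eqref{eq:cert}. By \eqref{eq:gain} there are $\mathcal O(\eps^{-2})$ steps, and each scans $\mathcal L$ once. The cost of the output is given by Theorem~\ref{thm:cover}.
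\end{proof}

\subsection*{Proof of Theorem~\ref{thm:batch}}

\begin{proof}
Start with $(c,V)=(x_1,0)$ and an empty list. For each batch, run the inner loop of Algorithm~\ref{alg:main} on the stored pairs together with the pairs $(x,0)$ for all $x$ in the batch. The loop terminates by \eqref{eq:gain} and \eqref{eq:first}. Append the resulting pair and delete nothing.

The $k$ pairs form an $\eps$-chain, and batch $i$ lies in $B(c_i,\sqrt{(1+\eps)V_i})$. If $V_k=0$, all points coincide. Otherwise the second claim of Theorem~\ref{thm:cover} gives a center within $(\rho_k+3\eps)\sqrt{V_k}$ of every point. Finally, $V_k\le R(P)^2$ by \eqref{eq:cert}.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:points}}

\begin{proof}
Let $B(z,\alpha)$ be the MEB of $\bigcup_iB(o_i,s_i)$. Then $\alpha\ge1$ and $\|z-o_i\|\le\alpha-s_i$. Let $S$, with weights $\pi_i$, be the equality case of Lemma~\ref{lem:kvalues}. We have
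\[
\E(\alpha-S)^2\ge\sum_i\pi_i\|o_i-z\|^2\ge\sum_{i<j}\pi_i\pi_j\|o_i-o_j\|^2=H(S)=\E(\rho_k-S)^2 .
\]
The function $a\mapsto\E(a-S)^2$ is strictly increasing on $[1,\infty)$, so $\alpha\ge\rho_k>1$.

Let $p_i$ be a point of $B(o_i,s_i)$ farthest from $z$. Since $s_i<\alpha$, this ball touches the boundary of $B(z,\alpha)$ in at most one point, which is then $p_i$. The center $z$ lies in the convex hull of the touching points, since otherwise a small move toward that hull would reduce the radius. Hence $(z,\alpha^2)$ is a moment pair of $\{p_1,\dots,p_k\}$, and \eqref{eq:cert} gives the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
For $1\le i\le k$, let $\mathcal H_i$ be the distribution of streams in which batches $i,\dots,m$ are planted and batches $1,\dots,i-1$ are not.

Before a point is given to the algorithm, round it to the grid of mesh $\eps/(10\sqrt d)$. This moves each point, and hence the radius, by at most $\eps/20$. Every unrounded point of batch $i$ has norm $\|p_i\|\le2$, so rescaling the grid gives the stated integer coordinates. Say that the algorithm \emph{accepts} if its estimate is at least $\rho_k-\eps/20$.

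\textbf{Part 1: the two ends.} A stream from $\mathcal H_1$ contains $Fp_1,\dots,Fp_k$. By Lemma~\ref{lem:points}, it is accepted with probability at least $2/3$.

Now consider $\mathcal H_k$. The point $Fp_k$ is within distance $1$ of $Fo_k$. For $X=Fa_i+\|h_i\|g_{i,l}$, the vector $g_{i,l}$ is orthogonal to $F(a_i-o_i)$. So \eqref{eq:hide} gives
\[
\|X-Fo_k\|^2\le1-2\|h_i\|\,\langle g_{i,l},F(o_k-o_i)\rangle .
\]
Both $h_i$ and $o_k-o_i$ have norm at most $1$.

If $g$ is uniform on the unit sphere of $\R^q$ and $u$ is a unit vector, then $\Pr(\langle g,u\rangle\ge\delta)\le e^{-q\delta^2/2}$ for $0\le\delta<1$ \citep[Lemma 2.2]{Bal97}. Apply this conditionally on $F$, with $q=d-i+1\ge d/2$ and $\delta=\eps/2$. Except with probability $mNe^{-\eps^2d/16}\le1/12$, all points are within $\sqrt{1+\eps}\le1+\eps/2$ of $Fo_k$. In that case a correct estimate is at most
\[
(\rho_k-\eps)(1+0.55\,\eps)<\rho_k-\eps/20 .
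\]
So a stream from $\mathcal H_k$ is accepted with probability at most $1/3+1/12$. The acceptance probabilities under $\mathcal H_1$ and $\mathcal H_k$ differ by at least $1/4$.

\textbf{Part 2: adjacent distributions.} Fix $i\le m$. If $h_i=0$, then $\mathcal H_i=\mathcal H_{i+1}$. Otherwise put $u=Fh_i/\|h_i\|$.

Condition on the random coins of the algorithm, on $f_1,\dots,f_{i-1}$, and on batches $1,\dots,i-1$. These have the same joint law under $\mathcal H_i$ and $\mathcal H_{i+1}$. The earlier batches are unplanted in both. So, conditionally, $(f_i,\dots,f_m)$ is a uniform orthonormal frame in $\{f_1,\dots,f_{i-1}\}^\perp$, and $u$ is uniform on the unit sphere of that space.

Let $g_1,\dots,g_N$ be the directions of the points of batch $i$, after planting if there is any. Under both distributions they are independent and uniform on the same sphere. The state $Y$ after batch $i$ is a fixed function of them. The two distributions differ as follows:
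\begin{itemize}
\item Under $\mathcal H_i$, $u=g_L$ for a uniform index $L$ independent of $g_1,\dots,g_N$.
\item Under $\mathcal H_{i+1}$, $u$ is independent of $g_1,\dots,g_N$.
\end{itemize}
Given $u$, the frame $(f_i,\dots,f_m)$ is independent of batch $i$ and has the same law in both cases. The later batches are generated from $F$ by the same rule. Hence the output is obtained from $(Y,u)$ by the same random map.

The two conditional acceptance probabilities therefore differ by at most the total variation distance between the two laws of $(Y,u)$. By convexity and Pinsker's inequality, this distance is at most
\[
\frac1N\sum_{l=1}^N\sqrt{\frac{I(Y;g_l)}2}\le\sqrt{\frac1{2N}\sum_{l=1}^NI(Y;g_l)}\le\sqrt{\frac{M\ln2}{2N}},
\]
where $I$ denotes mutual information in nats. The last step uses the independence of the $g_l$, which gives $\sum_lI(Y;g_l)\le I(Y;g_1,\dots,g_N)\le M\ln2$. Averaging removes the conditioning.

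\textbf{Part 3: conclusion.} Summing over $i$ gives $m\sqrt{M\ln2/(2N)}\ge1/4$. Thus $M\ge N/(8m^2\ln2)\ge N/(6m^2)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:kcenter}}

\begin{proof}
\textbf{Part 1: tracking the scale.} We maintain a set $C$ of at most $K$ stream points and a nondecreasing number $r\le R_K$, which is zero or an integer power of two. The points of $C$ are more than $4r$ apart, and every point seen is within $8r$ of $C$. In particular $R_K\le8r$.

Start with $C=\{x_1\}$ and $r=0$. Add a new point to $C$ if its distance from $C$ exceeds $4r$. If $C$ now has $K+1$ points, let $\delta>4r$ be their least pairwise distance. Two of them share an optimal ball, so $R_K\ge\delta/2$. Let $r'$ be the largest power of two not exceeding $\delta/2$. Then $r'\ge2r$ and $4r'>\delta$.

Replace $C$ by a maximal subset with pairwise distances above $4r'$, and replace $r$ by $r'$. At least one point is removed, and every point seen is within $8r+4r'\le8r'$ of the new set. The invariants are restored.

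\textbf{Part 2: one instance per scale.} For each power of two $\lambda$, run an instance while $\eps\lambda/8<r\le\lambda$. At any time $\mathcal O(\log(1/\eps))$ instances are running.

When an arrival starts an instance, give it the set $C$ from just before that arrival, then the new point, and then all later points. Before that arrival we had $r\le\eps\lambda/8$. So every point that the instance misses is within $\eps\lambda$ of one that it receives.

At the end, if $r=0$, return the points of $C$ as balls of radius zero. Otherwise use the instance $\lambda=r$, for which $\lambda\le R_K\le8\lambda$.

\textbf{Part 3: branching.} An instance maintains a set of branches. Each branch consists of $K$ copies of Algorithm~\ref{alg:main}. Initially there is one branch, with all copies empty.

A branch ignores a point if one of its nonempty copies would discard it, or if the point is within $\eps\lambda$ of the first point of one of its copies. Otherwise the branch is replaced by $K$ children, and the $j$th child feeds the point to copy $j$. A branch is dropped when one of its copies has $V>64\lambda^2$.

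By \eqref{eq:first}, a copy has $V\ge\eps^2\lambda^2/4$ after its second point. By \eqref{eq:gain}, each further point fed to it multiplies $V$ by at least $1+\eps^2/5$. The branching depth is therefore $\mathcal O(K\eps^{-2}\log(1/\eps))$, which gives the memory bound.

\textbf{Part 4: ratio.} Feeding a copy a point that it would discard does not change its state. By Theorem~\ref{thm:alg}, the ball returned by the copy contains these points too. Hence, in every surviving branch, the returned balls enlarged by $2\eps\lambda$ cover $P$. We output the branch whose largest radius is least.

Fix an optimal clustering of $P$, and follow the branch that always feeds a point to the copy of its own cluster. By \eqref{eq:cert}, all its copies have $V\le R_K^2\le64\lambda^2$, so it survives. Its radii are at most $(\rho+3\eps)R_K+2\eps\lambda\le(\rho+5\eps)R_K$.

\textbf{Part 5: lower bound.} The rounded streams in the proof of Theorem~\ref{thm:lower} lie in $B(0,3)$. Prepend $K-1$ fixed points at distance at least $10$ from the origin and from each other. A ball of radius at most $3$ that contains one of them contains no other input point. So $R_K$ of the new stream equals the MEB radius of the old one, and the same lower bound follows.
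\end{proof}

\end{document}
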